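# The Bias of Distributed Randomized PageRank Algorithms over Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The constant-step stochastic approximation (SA) algorithm for PageRank, which for unit step is the time-averaging algorithm, can be biased when the communication channels have memory. For independent, identically distributed on–off Markov channels with nonnegative correlation, the largest $\ell_1$ bias over all weighted webs is shown to be, up to absolute constants,
$$\min\{1,\ \delta s/\sqrt\alpha,\ \delta\sqrt{s/\alpha},\ \delta/\alpha\}.$$
Here $\delta\le1/2$ is the failure probability, $\alpha\le1/2$ is the damping factor, and $s$ is, within a factor of two, the product of the step size, the triggering probability and the channel memory. Each channel carries links leaving one page. A second result concerns independent reversible channels with nonnegative spectrum whose throughput stays within a fraction $\sigma$ of a common mean. However long their memory, the bias is at most $\sigma^2/\sqrt\alpha$ up to logarithmic factors, and this order is attained.

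**Index Terms**—Bias, distributed randomized PageRank algorithm, Markov channel, robustness, stochastic approximation.

## I. INTRODUCTION

PageRank [1] scores a web page by the fraction of time that a random surfer spends on it. Real links fail and recover, and their failures come in bursts. It is therefore important to know how far such failures can move the scores.

Consider a web of $n$ pages with a column-stochastic link matrix $H=[h_{ij}]$, where $h_{ij}$ is the weight of the link from $j$ to $i$. Let $v=1_n/n$ and let $\alpha\in(0,1/2]$ be the damping factor. The PageRank vector solves $x^*=(1-\alpha)Hx^*+\alpha v$, or equivalently
$$x^*=v+r(H-I)x^*,\qquad r=(1-\alpha)/\alpha. \tag{1}$$

Ishii and Tempo [2] compute $x^*$ by taking the time average of a recursion $x(k+1)=M_{\theta(k)}x(k)$ with random matrices. For independent matrices the average is strongly consistent [3], but over a Markov channel it is biased [4], [5]. Lei and Chen [5] remove the bias by using
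$$x(k+1)=x(k)+a\big(M_{\theta(k)}x(k)-x(k)\big) \tag{2}$$
with the vanishing step $a=1/k$. They also show that deleting a proportion $\delta$ of the outlinks of each page changes $x^*$ by at most $2\delta(1-\alpha)/\alpha$. Algorithms with an additional residual state, such as [6], are not considered here.

The two methods are the ends $a=1$ and $a\to0$ of the family (2). This raises the question of how large the bias can be for a given step, channel memory and damping factor. The theory of linear SA with Markov noise [7], [8] gives a bias of first order in $a$ for sufficiently small steps, with constants depending on the system. The limit of (2) can also be viewed as the law of a random walk on dynamical percolation. Such walks are studied in [9], [10] on undirected graphs, where failures leave the stationary law unchanged.

In this note, we determine the worst-case bias up to absolute constants for every $a\in(0,1]$, under the on–off condition B1 below. The answer does not depend on $n$. Between the small-step regime and the level $\delta/\alpha$, there is a regime in which the bias grows as the square root of the memory. We then show that the growth with memory requires deep fades. Under the bounded-fluctuation condition B2, the bias has a bound of order $\sigma^2/\sqrt\alpha$, up to logarithms, that does not involve the memory.

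Section II describes the randomization. Section III treats on–off channels, and Section IV treats bounded fluctuations. Section V proves the matching lower bounds by exactly solvable examples. Section VI concludes.

## II. RANDOMIZATION

The links are partitioned into *channels*. All links of a channel $c$ leave the same page $j(c)$. One channel per page gives scheme S2 of [5], and one channel per link is also allowed. We write $i\in c$ if the link from $j(c)$ to $i$ belongs to $c$. With $e_i$ the unit vectors, set
$$h_c=\sum_{i\in c}h_{ij(c)},\qquad d_c=\sum_{i\in c}h_{ij(c)}(e_i-e_{j(c)}).$$

At time $k$, page $j$ is triggered if $\eta_j(k)=1$. The $\eta_j(k)$ are independent Bernoulli variables with mean $\beta\in(0,1]$. Channel $c$ has throughput $\mu_c(k)\in[0,1]$. The processes $\mu_c$ are stationary, mutually independent and independent of the triggers, with common mean $\gamma>0$. We use one of two conditions.

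**B1:** Each $\mu_c$ is a Markov chain on $\{0,1\}$ with $\mathbb P\{\mu_c(k)=0\}=\delta\in(0,1/2]$ and one-step correlation $\varrho\in[0,1)$. Its *memory* is $\tau=\varrho/(1-\varrho)$.

**B2:** Each $\mu_c$ is a function of a finite irreducible reversible Markov chain with nonnegative eigenvalues, and $|\mu_c(k)/\gamma-1|\le\sigma$. Different channels may have different chains.

For $i\ne j$, put $[H_{\theta(k)}]_{ij}=\eta_j(k)\mu_c(k)h_{ij}$, where $c$ carries the link from $j$ to $i$. The diagonal is chosen to make the columns sum to one, so undelivered score stays with the sender. Define
$$M_{\theta(k)}=(1-\bar\alpha)H_{\theta(k)}+\bar\alpha v1_n^T,\qquad \bar\alpha=\frac{\alpha\beta\gamma}{1-\alpha+\alpha\beta\gamma}.$$
Then $x^*$ is the stationary vector of $\mathbb EM_{\theta(k)}$. Fix $a\in(0,1]$ and set
$$\kappa=a\bar\alpha,\qquad p=a\beta(1-\bar\alpha),\qquad\text{so that } p\gamma/\kappa=r.$$

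We associate a *surfer* with (2). It starts at a page drawn from $v$. In each time slot it stops forever with probability $\kappa$, tries a link with probability $p$, and otherwise waits. At page $j$ it selects the link to $i$ with probability $h_{ij}$. The try succeeds with probability $\mu_c(k)$, and after a failure the surfer remains at $j$.

**Lemma 2.1:** Under B1 or B2, for any probability vector $x(1)$, the averages $k^{-1}\sum_{t\le k}x(t)$ of (2) converge almost surely to the law $x^a$ of the page where the surfer stops.

*Proof:* Write (2) as $x(k+1)=\kappa v+B_kx(k)$, where $B_k=(1-a)I+a(1-\bar\alpha)H_{\theta(k)}$ is nonnegative with column sums $1-\kappa$. Then $x(k)$ approaches, geometrically fast, the stationary ergodic sequence
$$x^\circ(k)=\kappa\sum_{t\ge0}B_{k-1}\cdots B_{k-t}v.$$
Hence the averages converge to $\mathbb Ex^\circ(0)$. Averaging $B_k$ over the triggers gives
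$$B(\mu(k))=(1-\kappa)I+p\sum_c\mu_c(k)\,d_ce_{j(c)}^T. \tag{3}$$
This is the transition matrix of the surfer killed on stopping. By stationarity, $\mathbb Ex^\circ(0)=x^a$. ∎

We call $\|x^a-x^*\|_1$ the *bias*.

## III. THE BIAS UNDER ON–OFF CHANNELS

Assume B1, and put
$$s=p\tau,\qquad T=p/\kappa,\qquad \Phi=\min\Big\{1,\ \frac{\delta s}{\sqrt\alpha},\ \delta\sqrt{\frac s\alpha},\ \frac\delta\alpha\Big\}.$$
Then $a\beta\tau/2\le s\le a\beta\tau$. The number $T$ is the expected number of tries, and $1\le 1/(2\alpha)\le T\le2/\alpha$.

A channel can be generated as follows. Between consecutive slots it is *renewed* with probability $1-\varrho$, which means that its state is redrawn from the stationary law. Time $0$ counts as a renewal. Call a channel *fresh* if it has not been tried since its last renewal. Given the surfer's past and the past renewal times, a fresh channel is down with probability $\delta$. We may therefore draw its state only when it is tried.

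The *ideal surfer* $Y$ is the one whose tries always succeed. We regard "stopped at $j$" as an absorbing state with no channels, and write $Y_t$ for the state after slots $0,\dots,t-1$.

Let $N$ be independent of $Y$, with $\mathbb P\{N\ge t\}=\varrho^t$ for $t\ge0$. Let $q_c>0$ be the probability that the ideal surfer, started at $j(c)$, does not try $c$ in its first $N$ slots. Let $\pi_c$ be the law of $Y_N$ conditioned on this event.

A single $\pi_c$ may be very different from the unconditioned law, because a blocked channel can trap the surfer. The next lemma shows that the sum over all channels met along the path is nevertheless well behaved.

**Lemma 3.1:** For every starting page of $Y$, there is a random variable $W\ge0$ with $\mathbb EW^2\le2s^2$ such that, for all states $y$,
$$\sum_{t\ge0}\varrho^{t+1}\,\mathbb E\sum_{c:\,j(c)=Y_t}p\,h_c\,\pi_c(y)=\mathbb E[W;\,Y_N=y]. \tag{4}$$

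*Proof:* Let $A_c(t,t')$ be the event that $c$ is not tried in slots $t,\dots,t'-1$. Define
$$Z_t=\sum_{c:\,j(c)=Y_t}\frac{h_c}{q_c}\mathbf 1_{A_c(t,N)}\quad(t\le N),\qquad W=\varrho p\sum_{t=0}^NZ_t.$$
Condition on the first $t$ slots and on $N\ge t$. Since $N$ is memoryless, the conditional mean of $Z_t\mathbf 1\{Y_N=y\}$ is $\sum_{c:j(c)=Y_t}h_c\pi_c(y)$. This proves (4). It also shows that the conditional mean of $Z_t$ is at most $1$.

For $t\le t'\le N$ we have $A_c(t,N)\subset A_c(t,t')$, and the latter event depends only on the first $t'$ slots. Conditioning at time $t'$ gives
$$\mathbb E[Z_tZ_{t'};N\ge t']\le\varrho^{t'}\,\mathbb E\sum_{c:\,j(c)=Y_t}\frac{h_c}{q_c}\,\mathbb P_{j(c)}\big(A_c(0,t'-t)\big).$$
By definition, $q_c=(1-\varrho)\sum_{m\ge0}\varrho^m\,\mathbb P_{j(c)}(A_c(0,m))$. The sum of the right-hand side over $t'\ge t$ is therefore at most $\varrho^t/(1-\varrho)$. Summing over $t$ yields
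$$\mathbb EW^2\le2\varrho^2p^2/(1-\varrho)^2=2s^2.\qquad∎$$

**Theorem 3.2:** Under B1, for every link matrix, every partition into channels and every $a\in(0,1]$,
$$\|x^a-x^*\|_1\le16\,\Phi.$$

*Proof:* We establish three estimates.

*Step 1: The bias is at most $6\delta/\alpha$.* The stopping law $x'$ of the ideal surfer satisfies $x'=v+T(H-I)x'$. By (1),
$$\big(I-T(H-I)\big)(x'-x^*)=(\delta/\gamma)(x^*-v).$$
The inverse of the matrix on the left is column-stochastic, so
$$\|x'-x^*\|_1\le4\delta. \tag{5}$$
The actual and ideal surfers agree until the first failed try. That try is made on a fresh channel, so it occurs with probability at most $\delta T$. The bias is thus at most $2\delta T+4\delta\le6\delta/\alpha$.

*Step 2: The bias is at most $3\delta s/\sqrt\alpha$.* Let $I_j(t)$ indicate that the surfer is at $j$, and has not stopped, at the start of slot $t$. Put
$$\nu_j=\sum_t\mathbb EI_j(t),\qquad b_c=\sum_t\mathbb E\big[I_{j(c)}(t)(\gamma-\mu_c(t))\big].$$

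Slots in which $c$ is fresh contribute zero to $b_c$. Assign every other slot to the first try of $c$ after its latest renewal. The expected number of such first tries is at most $p\nu_{j(c)}$. At each of them $|\gamma-\mu_c|$ has conditional mean $2\delta\gamma$. Independently, the number of further slots before the next renewal has mean $\tau$. Hence
$$|b_c|\le2\delta s\,\gamma\nu_{j(c)}.$$

The expected number of successful tries from $j=j(c)$ to $i\in c$ is $p\gamma\,h_{ij}w_c\nu_j$, where
$$w_c=1-b_c/(\gamma\nu_j)\ge0,\qquad |w_c-1|\le2\delta s.$$
Since $x^a=\kappa\nu$, balancing arrivals and departures gives
$$x^a=v+r\sum_cw_c\,d_c\,x^a_{j(c)}.$$

Thus $x^a$ is the law, at an independent exponential time of mean one, of the continuous-time chain with initial law $v$ and jump rates $rh_{ij}w_c$. By (1), $x^*$ is the same law with all $w_c=1$. We compare the two path laws by relative entropy, as in [11]. The relative entropy accumulates at rate at most
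$$r\max_c(w_c\log w_c-w_c+1)\le r(2\delta s)^2.$$
Pinsker's inequality bounds the bias by $2\delta s\sqrt{2r}\le3\delta s/\sqrt\alpha$.

*Step 3: If $1\le s\le T$, the bias is at most $11\delta\sqrt{sT}$.* An *outage* begins when a try finds a fresh channel down, and ends at the next renewal of that channel. The expected number of outages is at most $\delta T$. An outage lasts on average $\tau$ further slots. In each of these, another outage begins with conditional probability at most $p\delta$. Therefore
$$\mathbb P\{\text{two outages overlap}\}\le\delta^2sT. \tag{6}$$

Let $X'$ follow the rules of the surfer, except that every channel state drawn during an outage is set to $1$. It can be coupled to agree with the surfer outside the event in (6). When no outage is in progress, a try of $X'$ fails with conditional probability at most $\delta$. During an outage of $c$, tries of $c$ fail and all other tries succeed.

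We cut the path of $X'$ into blocks by tossing coins with heads probability $1-\varrho$. On tails, the next slot is run. On heads, the current block ends and a new block begins with a new toss, so blocks may be empty. If an outage is in progress, the toss following a slot is the renewal indicator of the failed channel. All other tosses are independent auxiliary coins. Thus every block begins without an outage, and an outage that starts in a block lasts exactly until the end of that block.

Fix the history at the start of a block, with $X'$ at page $z$. Let $Q'$ be the conditional law of its state at the end of the block. Let $Q=Q(z,\cdot)$ be the law of $Y_N$ started at $z$, and let $J$ count the tries of $Y$ in its first $N$ slots. Keeping only the blocks without a failure gives
$$Q'(y)\ge\mathbb E[(1-\delta)^J;Y_N=y]\ge Q(y)-\delta\,\mathbb E[J;Y_N=y]. \tag{7}$$

For an upper bound, suppose that an outage of $c$ has just begun. The surfer is at $j(c)$ and awaits a toss. Every further try of $c$ in the block restores this situation. The law $\pi$ of the final state therefore satisfies $\pi=q_c\pi_c+(1-q_c)\pi$, so $\pi=\pi_c$.

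The probability that an outage of $c$ begins in slot $t$ of the block is at most $\delta\varrho^{t+1}ph_c\,\mathbb P\{Y_t=j(c)\}$. Blocks without a failure contribute at most $Q(y)$. By (4),
$$Q'(y)\le Q(y)+\delta\,\mathbb E[W;Y_N=y]. \tag{8}$$

Given $N$, the variable $J$ is dominated by a binomial variable with parameters $N$ and $p$. Hence $\mathbb EJ^2\le s+2s^2$. From (7), (8), Lemma 3.1 and Jensen's inequality,
$$\mathrm{KL}(Q'\|Q)\le\sum_y\frac{(Q'(y)-Q(y))^2}{Q(y)}\le\delta^2\,\mathbb E\max(W,J)^2\le5\delta^2s^2.$$

Blocks that begin after the surfer has stopped contribute no relative entropy. There are on average $1/\kappa$ slots up to stopping, and each is preceded on average by $1/\tau$ heads. The expected number of contributing blocks is thus $1+T/s\le2T/s$.

By the chain rule and convexity, the sequence of block endpoints has relative entropy at most $10\delta^2sT$ with respect to the Markov chain with kernel $Q$. That chain is absorbed with law $x'$. Pinsker's inequality, (5) and (6) now give
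$$\|x^a-x^*\|_1\le\sqrt{20}\,\delta\sqrt{sT}+2\delta^2sT+4\delta.$$
This proves Step 3 when $\delta\sqrt{sT}\le1$. Otherwise the claim is trivial.

Finally, the bias is at most $16\delta\sqrt{s/\alpha}$ in all cases. This follows from Step 2 if $s\le1$, from Step 3 if $1\le s\le T$, and from Step 1 if $s\ge T$. Together with Steps 1 and 2 and the trivial bound $2$, this proves the theorem. ∎

**Remark 3.3:** Section V shows that $\Phi$ is the true worst-case order. The bias, as long as it is small, is therefore linear in the step for $s\le1$, proportional to its square root for $1\le s\le1/\alpha$, and independent of it afterwards. The order $\delta/\alpha$ of the robustness bound in [5] is reached only when outages last about as long as the time between teleportations.

**Remark 3.4:** For the time-averaging algorithm with $\beta\tau$ of order one, the tolerable failure probability is of order $\sqrt\alpha$ rather than $\alpha$. For a general step and a small tolerance $\epsilon\ll\delta/\alpha$, the largest admissible value of $a\beta\tau$ is of order $\max\{\epsilon\sqrt\alpha/\delta,\ \epsilon^2\alpha/\delta^2\}$.

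## IV. ROBUSTNESS TO BOUNDED FLUCTUATIONS

Under B2, many channels deviate from their mean at once, so they cannot be treated one at a time. We first bound the response of each score to each channel. Put $\omega_0=1/r$ and
$$R_\omega=(\omega I-(H-I))^{-1},\qquad k_{ic}=\frac{x^*_{j(c)}}{x^*_i}\sup_{\omega\ge\omega_0}\big|[R_\omega d_c]_i\big|,\qquad \Lambda=\sqrt{\frac6\alpha}\,\log\frac{en}\alpha.$$

The first estimate below is a resolvent version of the entrywise bounds in [12], [13]. The second adapts Neyman's entropy bound for the variation of a martingale [14].

**Lemma 4.1:** For all $i$ and $c$, we have $k_{ic}\le1$ and $\sum_ck_{ic}\le\Lambda$.

*Proof:* Write $x=x^*$. Let $X$ be the continuous-time chain with generator $H-I$, and set $u_t(l)=\mathbb P_l\{X_t=i\}$. Then
$$R(l):=[R_\omega]_{il}=\int_0^\infty e^{-\omega t}u_t(l)\,dt,\qquad x=\omega_0R_{\omega_0}v.$$

Let $j=j(c)$, let $T_j$ be the hitting time of $j$, and define
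$$f(l)=\mathbb E_le^{-\omega T_j},\qquad g(l)=\mathbb E_l\int_0^{T_j}e^{-\omega t}\mathbf 1\{X_t=i\}\,dt.$$
The strong Markov property gives $R(l)-R(j)=g(l)-(1-f(l))R(j)$. The resolvent equation at $j$ then gives
$$\sum_lh_{lj}(1-f(l))R(j)\le\mathbf 1\{i=j\}+\sum_lh_{lj}g(l)=:b.$$
Thus $[R_\omega d_c]_i=\sum_{l\in c}h_{lj}(R(l)-R(j))$ is a difference of two numbers in $[0,b]$.

If $i=j$, then $b=1$. If $i\ne j$, then $b$ is largest at $\omega=\omega_0$. There, counting only the discounted time spent at $i$ during excursions from $j$ gives $x_i\ge x_jb$. Hence $k_{ic}\le1$.

For the second claim, let $\Psi(u)=u\log u$, applied entrywise, and put
$$\mathcal I(t)=\sum_{j,l}x_jh_{lj}\Big(u_t(l)\log\frac{u_t(l)}{u_t(j)}-u_t(l)+u_t(j)\Big).$$
Terms with $u_t(j)=0$ vanish for $t>0$. The backward equation and the identity $(H-I)x=\omega_0(x-v)$ give
$$\mathcal I(t)=\omega_0(x-v)^T\Psi(u_t)-\frac d{dt}x^T\Psi(u_t).$$
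Since $\Psi(u_0)=0$, integration by parts and Jensen's inequality yield
$$\int_0^\infty e^{-\omega_0t}\mathcal I(t)\,dt=-\int_0^\infty\omega_0e^{-\omega_0t}v^T\Psi(u_t)\,dt\le x_i\log\frac1{x_i}. \tag{9}$$

Moreover,
$$e^{-\omega_0t}x^Tu_t=\int_t^\infty\omega_0e^{-\omega_0t'}v^Tu_{t'}\,dt'\le\min\{x_i,e^{-\omega_0t}\}.$$
Using $Hx\le2x$, we obtain
$$\int_0^\infty e^{-\omega_0t}\sum_{j,l}2x_jh_{lj}\big(u_t(l)+u_t(j)\big)dt\le\frac{6x_i}{\omega_0}\log\frac e{x_i}. \tag{10}$$

For nonnegative $y,z$ one has $(y-z)^2\le2(y+z)\big(y\log(y/z)-y+z\big)$. The Cauchy–Schwarz inequality with (9) and (10) therefore gives
$$x_i\sum_ck_{ic}\le\int_0^\infty e^{-\omega_0t}\sum_{j,l}x_jh_{lj}|u_t(l)-u_t(j)|\,dt\le x_i\sqrt{\frac6{\omega_0}}\log\frac e{x_i}.$$
The claim follows from $\omega_0\ge\alpha$ and $x_i\ge\alpha/n$. ∎

Let $U$ be the conditional mean of $x^\circ(k)$ given the states of all channel chains at time $k$. Then $\mathbb EU=x^a$.

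**Theorem 4.2:** Assume B2. Let $m=2+\lceil\log_2(1/\alpha)\rceil$, and suppose that $6m\sigma\sqrt\Lambda\le1$. Then, for every $a\in(0,1]$ and whatever the mixing times of the channels,
$$\|x^a-x^*\|_1\le90\,\sigma^2\Lambda,\qquad \mathbb E\|U-x^*\|_1\le8\,\sigma\sqrt\Lambda.$$

*Proof:* Put $\zeta_c=\mu_c/\gamma-1$, $G=\sum_c\zeta_cd_ce_{j(c)}^T$ and $\bar B=(1-\kappa)I+p\gamma(H-I)$. The matrix (3) is then $B=\bar B+p\gamma G$.

Let $P$ be the transition operator of the joint channel chain. It is self-adjoint on $L^2$ of the stationary law, with spectrum in $[0,1]$. The Markov property and reversibility give $U=\kappa v+P(BU)$. Since $x^*=\kappa v+\bar Bx^*$, this is
$$U=x^*+\mathcal TU,\qquad \mathcal T=p\gamma(I-P\bar B)^{-1}PG. \tag{11}$$

On an eigenspace of $P$ with eigenvalue $z>0$, the operator $p\gamma(I-P\bar B)^{-1}P$ acts as $R_\omega$ with $\omega=(1/z-1+\kappa)/(p\gamma)\ge\omega_0$. For $z=0$ it vanishes. Hence the normalized terms $y^{(\ell)}_i=[\mathcal T^\ell x^*]_i/x_i^*$ satisfy
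$$y_i^{(0)}=1,\qquad y_i^{(\ell)}=\sum_cK_{ic}\big(\zeta_c\,y^{(\ell-1)}_{j(c)}\big), \tag{12}$$
where $K_{ic}$ is a function of $P$ with $L^2$ operator norm at most $k_{ic}$.

Let $E_c$ average over the state of channel $c$. For a set $A$ of channels, put $D_A=\prod_{c\in A}(I-E_c)$. These projections commute with $P$, and hence with every $K_{ic}$.

We use the Hoeffding decomposition [15], which writes a function $F$ as the orthogonal sum over $A$ of the components $D_A\prod_{c\notin A}E_cF$. The *degree* of $F$ is the largest $|A|$ with a nonzero component. By (12), $y_i^{(\ell)}$ has degree at most $\ell$. Define
$$N_\ell=\max_{i,A}\Lambda^{|A|/2}\|D_Ay_i^{(\ell)}\|_2.$$
We claim that
$$N_\ell\le3\ell\,\sigma\sqrt\Lambda\,N_{\ell-1}. \tag{13}$$

Fix $i$ and $A$ with $|A|\le\ell$. Write $y=y^{(\ell-1)}$ and $\Gamma=\sigma\Lambda^{(1-|A|)/2}N_{\ell-1}$, and apply $D_A$ to (12).

A term with $c\in A$ has norm at most $\sigma\|D_{A\setminus\{c\}}y_{j(c)}\|_2\le\Gamma$, because $k_{ic}\le1$. There are at most $\ell$ such terms.

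For $c\notin A$, split
$$D_A(\zeta_cy_{j(c)})=\zeta_cD_{A\cup\{c\}}y_{j(c)}+\zeta_cE_cD_Ay_{j(c)}.$$
The first parts contribute at most $\sum_ck_{ic}\Gamma/\Lambda\le\Gamma$.

The second parts give functions $F_c=K_{ic}(\zeta_cE_cD_Ay_{j(c)})$ of degree at most $\ell$ with $E_cF_c=0$. Every nonzero component of $F_c$ is indexed by a set containing $c$. Each component of $\sum_cF_c$ therefore receives at most $\ell$ contributions, and
$$\Big\|\sum_cF_c\Big\|_2^2\le\ell\sum_c\|F_c\|_2^2\le\ell\sum_ck_{ic}^2\,\Gamma^2/\Lambda\le\ell\,\Gamma^2.$$
Since $\ell+1+\sqrt\ell\le3\ell$, (13) follows.

Write $\epsilon=\sigma\sqrt\Lambda$. By (13),
$$\mathbb E\|\mathcal T^\ell x^*\|_1\le t_\ell:=(3\epsilon)^\ell\ell!.$$
These bounds are not summable, so we stop the expansion at order $m$. From (11),
$$U-\sum_{\ell<m}\mathcal T^\ell x^*=(I-\mathcal T)^{-1}\mathcal T^mx^*,\qquad (I-\mathcal T)^{-1}=I+p\gamma(I-PB)^{-1}PG.$$
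In the norm $\mathbb E\|\cdot\|_1$, the operators $PB$ and $PG$ have norms at most $1-\kappa$ and $2\sigma$. So $(I-\mathcal T)^{-1}$ has norm at most $1+2\sigma r\le3/\alpha$.

The hypothesis gives $t_\ell\le t_{\ell-1}/2$ for $\ell\le m$. As $t_2=18\epsilon^2$, we have $t_m\le18\alpha\epsilon^2$, and
$$\mathbb E\|U-x^*-\mathcal Tx^*\|_1\le36\epsilon^2+54\epsilon^2=90\epsilon^2.$$
The first assertion follows because $\mathbb E\,\mathcal Tx^*=0$. The second follows from $t_1=3\epsilon$ and $\epsilon\le1/18$. ∎

**Remark 4.3:** If the smallness hypothesis fails, the bias is still at most $2\le72m^2\sigma^2\Lambda$. Under B2, it is therefore always at most $\sigma^2/\sqrt\alpha$ up to logarithmic factors in $n$ and $1/\alpha$.

**Remark 4.4:** The estimates for $U$ do not use irreducibility, so they also apply to frozen channels, for which $P=I$. In that case $U$ is the score vector of a web with permanent independent throughput errors of relative size $\sigma$. Such errors move the scores by at most $\sigma\alpha^{-1/4}$ on average, up to logarithmic factors.

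## V. EXAMPLES

One family of webs shows that both bias bounds are sharp.

**Theorem 5.1:** There is an absolute constant $c_0>0$ for which the following hold, with weighted webs having at most two outlinks per page and one channel per link.

1. For all $\alpha\le1/2$, all $a,\beta\in(0,1]$ and all $\delta,\varrho$ allowed in B1, some such web has bias at least $c_0\Phi$.
2. Let each $\mu_c$ be a symmetric two-state chain on $\{(1\pm\sigma)/2\}$ with correlation $\varrho\in(0,1)$. If $\sigma\le1/2$ and $s=p\varrho/(1-\varrho)\ge1$, some such web has bias at least $c_0\min\{1,\sigma^2/\sqrt\alpha\}$.

*Proof:* We may assume $\varrho>0$. Let $L=\lceil1/\alpha\rceil$, and let $\varepsilon\le1/4$ satisfy $L\varepsilon\ge1/48$.

Take pages $(t,i)$ with $0\le i\le t\le L$. For $t<L$, link 1 leads from $(t,i)$ to $(t+1,i)$ with weight $1-\varepsilon$. Link 2 leads to $(t+1,i+1)$ with weight $\varepsilon$. The pages of level $L$ link to themselves. Add further pages whose only link leads to $(0,0)$. By letting their number grow, it suffices to treat a surfer starting from one of them.

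The surfer never returns to a page it has left. On arrival at a page, it therefore finds that page's channels stationary and independent of its past. Let $\varepsilon'$ be the probability of leaving by link 2, given that the surfer leaves. On level $L$, the stopping law is a multiple of $\mathrm{Bin}(L,\varepsilon')$. The corresponding part of the PageRank vector is $(1-\alpha)^{L+1}\mathrm{Bin}(L,\varepsilon)$, and $(1-\alpha)^{L+1}\ge1/16$. Their $\ell_1$ distance is therefore at least
$$\tfrac1{32}\|\mathrm{Bin}(L,\varepsilon')-\mathrm{Bin}(L,\varepsilon)\|_1.$$

Suppose that, for some $\Delta\in(0,1]$,
$$\frac{\varepsilon'}{1-\varepsilon'}\ge(1+\Delta)\frac\varepsilon{1-\varepsilon}. \tag{14}$$
Then $d:=(\varepsilon'-\varepsilon)\sqrt{L/(\varepsilon(1-\varepsilon))}\ge\Delta\sqrt{L\varepsilon}/2$. The distance between the binomial laws increases with $\varepsilon'$, so if $d>1$ we lower $\varepsilon'$ until $d=1$.

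Under $\mathrm{Bin}(L,\varepsilon)$, let $\lambda$ be the likelihood ratio and $Z$ the standardized count. Then
$$\mathbb E(\lambda-1)Z=d,\qquad \mathbb E(\lambda-1)^2\le e^{d^2}-1\le2d^2,\qquad \mathbb EZ^4\le67.$$
Hölder's inequality gives $d^4\le(\mathbb E|\lambda-1|)^2\,\mathbb E(\lambda-1)^2\,\mathbb EZ^4$, so $\mathbb E|\lambda-1|\ge d/12$. Thus (14) yields a bias of at least an absolute constant times
$$\min\{1,\Delta\sqrt{L\varepsilon}\}. \tag{15}$$

It remains to verify (14). Consider one page. Put $p_1=p(1-\varepsilon)$, $p_2=p\varepsilon$ and $\xi_c=\gamma-\mu_c$ for $c=1,2$. Since $\xi_c$ takes two values, $\xi_c^2=V+\vartheta\xi_c$, where $V$ is its variance. In both cases below, $\vartheta\ge0$.

Let $\nu,b_1,b_2,b_{12}$ be the expected sums of $1,\xi_1,\xi_2,\xi_1\xi_2$ over the slots spent at the page before leaving or stopping. The conditional probability of remaining for another slot is $1-\kappa-p\gamma+p_1\xi_1+p_2\xi_2$. In one step, the conditional means of $\xi_c$ and $\xi_1\xi_2$ are multiplied by $\varrho$ and $\varrho^2$, respectively. The resulting recursions have nonnegative coefficients, so $b_1,b_2,b_{12}\ge0$. Summing them over time gives
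$$\begin{aligned}
(\omega+p\gamma-p_1\vartheta)\,b_1&=p_1V\nu+p_2b_{12},\\
(\omega+p\gamma-p_2\vartheta)\,b_2&=p_2V\nu+p_1b_{12},\\
(\omega'+p\gamma-p\vartheta)\,b_{12}&=V(p_1b_2+p_2b_1),
\end{aligned} \tag{16}$$
where $\omega=\varrho^{-1}-1+\kappa$ and $\omega'=\varrho^{-2}-1+\kappa$.

The surfer leaves by link $c$ with probability $p_c(\gamma\nu-b_c)$. Hence (14) holds whenever $0<\Delta\le\min\{1,(b_1-b_2)/(\gamma\nu)\}$. Put $S=p/\omega$, so that $1/S=1/s+1/T$ with $T=p/\kappa$.

*Example 1 (on–off channels):* Here $V=\delta\gamma$ and $\vartheta=\gamma-\delta$. Choose $\varepsilon=1/(16(1+S))$. Since $S\le2/\alpha$, we have $L\varepsilon\ge1/48$. The first equation of (16) gives
$$b_1\ge\frac{15}{16}\cdot\frac{SV\nu}{1+\varepsilon S+\delta S}\ge\frac{15}{16}\cdot\frac{SV\nu}{1+S}.$$
The third gives $b_{12}\le\gamma(b_2+\varepsilon b_1)$. Substituting this into the second, we find
$$b_2\le\varepsilon S(V\nu+b_1)\le\Big(\frac1{15}+\frac1{16}\Big)b_1\le\frac{b_1}7.$$
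It follows that (14) holds with $\Delta=\frac13\min\{1,\delta S\}$. By (15), the bias is at least a constant times
$$\min\Big\{1,\ \frac{\delta S}{\sqrt{\alpha(1+S)}}\Big\}.$$
Since $S$ is within a constant factor of $\min\{s,1/\alpha\}$, this is within a constant factor of $\Phi$.

*Example 2 (bounded fluctuations):* Here $\gamma=1/2$, $V=\sigma^2/4$, $\vartheta=0$ and $S\ge1/2$. Choose $\varepsilon=1/4$. Since $b_c\le\gamma\sigma\nu$, the third equation of (16) gives $b_{12}\le\sigma V\nu\le V\nu/2$. Subtracting the first two equations gives
$$b_1-b_2=\frac{(p_1-p_2)(V\nu-b_{12})}{\omega+p\gamma}\ge\frac{V\nu}{10}.$$
So (14) holds with $\Delta=\sigma^2/20$, and (15) completes the proof. ∎

## VI. CONCLUSIONS

For on–off Markov channels satisfying B1, the worst-case bias of the constant-step PageRank algorithm over all weighted webs has been determined up to absolute constants. For bounded fluctuations satisfying B2, a bound independent of the channel memory has been proved, and it is sharp up to logarithmic factors.

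Three questions remain open. The first is whether the logarithmic factors in Theorem 4.2 can be removed. The second is the size of the bias for negatively correlated or nonreversible channels. The third is the exact order for webs with equal link weights, since the examples of Section V use unequal ones.
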